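# How Many Rollouts Does SoftmaxGRPO Need? The Exact Price of a Finite Group

Claude

*Autonomous unpublished manuscript*

## Abstract

With infinite groups, SoftmaxGRPO maximizes the log moment-generating function of reward. With finite groups it generally has no objective. We ask how far from the infinite-group optimum its training can come to rest. For rewards in $[0,1]$, temperature $\tau$ and $M\ge3$ rollouts, the worst-case gap over all prompt distributions and policy classes is exactly $\log(1+\sinh^2(1/2\tau)/M)$. A small gap $\varepsilon$ therefore takes about $e^{1/\tau}/(4\varepsilon)$ rollouts at low temperature. We then determine what any group advantage rule can achieve. Monotone rules need $\Theta(e^{1/\tau}\log(1/\varepsilon))$ rollouts, and rejection-sampling weights attain this rate. Unrestricted rules need only $\Theta(e^{1/(2\tau)}\log(1/\varepsilon))$, and we find the sharp constant. This last saving requires exponentially large advantages, and we give the full trade-off between group size and advantage size.

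## 1 Introduction

SoftmaxGRPO [1] samples $M$ rollouts for a prompt and converts their rewards into advantages through a softmax at temperature $\tau$. Hernandez et al. prove two facts about general bounded rewards. As $M\to\infty$, the expected update becomes the gradient of $\log\mathbb E\,e^{R/\tau}$. At finite $M$, three reward levels can already prevent it from being a gradient at all.

Their experiments use $M=8$ or $16$, where neither fact says how good the learned policy is. The limit has no rate. Without an objective, one also cannot compare two optimization problems and bound the distance between their solutions.

We ask the question directly: **if finite-group training comes to rest, how much of the large-group objective can it have lost?** The answer has a closed form, and its proof does not need an objective. The same method shows how much of the loss is due to the softmax and how much is unavoidable with $M$ rewards. Table 1 summarizes the results.

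We make three contributions:

- We compute the exact worst-case gap of SoftmaxGRPO for every $\tau$ and every $M\ge3$. A two-response problem approaches it from every initialization.
- We give a replacement for the softmax weights whose gap decays exponentially in $M$. Its group size is optimal among monotone rules up to a constant factor.
- We find the smallest group size achievable by any advantage rule. We also find, up to constants, how it depends on the permitted size of the advantages.

| Advantage rule | Rollouts for gap $\varepsilon$ | $\tau=0.3$ | $\tau=0.1$ |
|---|---|---|---|
| SoftmaxGRPO | $\lceil\sinh^2(1/2\tau)/(e^\varepsilon-1)\rceil$ | $649$ | $5.5\times10^5$ |
| Best monotone rule | $\Theta(e^{1/\tau}\log(1/\varepsilon))$ | $\le40$ | $\le3.1\times10^4$ |
| Best rule | $\dfrac{\log(2/\varepsilon)}{2\log\coth(1/4\tau)}+O(1)$ | $6$–$7$ | $171$–$197$ |

**Table 1: Group size needed to guarantee a gap of $\varepsilon$.** The last two columns evaluate Eqs. (4), (11) and (9) at $\varepsilon=0.01$.

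## 2 Related Work

**Objectives of group advantages.** Davis and Recht [2] showed that, under binary rewards, a group rule weights prompts by a Bernstein polynomial in the pass rate. MaxRL [3] chooses this polynomial by truncating the series for $\log p$, and Decugis et al. [4] catalogue many other weights. Exponential advantages also appear in risk-sensitive fine-tuning [5] and test-time discovery [6]. The closest work is [1], which proves the large-group limit and the finite-group obstruction. These works identify an objective or a gradient. We bound the quality of the policies at which the update stops.

**Self-normalization and small populations.** The softmax update is a self-normalized importance sampling estimate, whose bias is $O(1/M)$ on bounded test functions [7]. Comparing with another policy involves an unbounded likelihood ratio, so that bound does not give our result. That sharing a fixed total among $M$ competitors penalizes variance goes back to Gillespie [8]. Gao et al. [9] interpret GRPO with group-dependent rewards as a game. Our proof format, a pointwise inequality that covers both equilibria and no-regret learning, follows Roughgarden's smoothness arguments [10].

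**Rejection sampling and polynomial approximation.** The weights in Section 4.2 are the selection probabilities of rejection sampling [11] in random order, as in permute-and-flip [12]. They can also be read as MaxRL averaged over randomized binary rewards. Wu and Yang [13] combine Chebyshev approximation of $1/z$ with unbiased estimation of powers. Lorentz [14] studied approximation with positive Bernstein coefficients, and the use of analyticity to limit extrapolation is classical (see [15]). We use these tools to obtain matching bounds for advantage rules.

## 3 The Finite-Group Gap of SoftmaxGRPO

### 3.1 Setting

A *problem* consists of a distribution over finitely many prompts $x$, a finite set of responses, a reward law on $[0,1]$ for each prompt and response, and a policy class $\Pi$. A policy $\pi$ induces a reward law $P_{x,\pi}$ on each prompt. Write

$$
c=e^{1/\tau},\qquad X=e^{R/\tau}\in[1,c],\qquad Z_P=\mathbb E_P X,\qquad J(\pi)=\mathbb E_x\log Z_{P_{x,\pi}} .
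$$

Thus $J$ is the large-group objective of [1].

An *advantage rule* is a bounded measurable function that assigns rollout $i$ the advantage $A_i=\mathsf A(R_i;R_{-i})$. It is *monotone* if it is nondecreasing in its first argument. SoftmaxGRPO is the monotone rule

$$
A_i=Mw_i-1,\qquad w_i=\frac{X_i}{\sum_jX_j}. \tag{1}
$$

Let $\bar A_P(r)=\mathbb E\,\mathsf A(r;R_2,\dots,R_M)$, where the other rewards are i.i.d. from $P$. With $\langle Q-P,f\rangle=\mathbb E_Qf-\mathbb E_Pf$, define

$$
\mathrm{Adv}_\pi(\pi')=\mathbb E_x\big\langle P_{x,\pi'}-P_{x,\pi},\ \bar A_{P_{x,\pi}}\big\rangle . \tag{2}
$$

By the score identity, the expected on-policy update at $\pi$ is the gradient of $\theta\mapsto\mathrm{Adv}_\pi(\pi_\theta)$.

We call $\pi\in\Pi$ *stable* if $\mathrm{Adv}_\pi(\pi')\le0$ for every $\pi'\in\Pi$. For convex $\Pi$ this is first-order stationarity. The *gap* of a rule is the supremum of $J(\pi')-J(\pi)$ over all problems, all stable $\pi$ and all $\pi'\in\Pi$.

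A rule has gap at most $\varepsilon$ if and only if, for some $\lambda\ge0$,

$$
\log\frac{Z_Q}{Z_P}\ \le\ \varepsilon+\lambda\,\langle Q-P,\bar A_P\rangle
\qquad\text{for all laws }P,Q\text{ on }[0,1]. \tag{3}
$$

Sufficiency follows by averaging over prompts. Appendix B proves necessity.

### 3.2 The exact gap

**Exact-gap theorem.** *For every $\tau>0$ and $M\ge3$, the gap of SoftmaxGRPO is*

$$
\Gamma_{M,\tau}=\log\Big(1+\frac{\sigma}{M}\Big),\qquad \sigma=\sinh^2\frac1{2\tau}=\frac{(c-1)^2}{4c}. \tag{4}
$$

*Inequality (3) holds with $\varepsilon=\Gamma_{M,\tau}$ and*

$$
\lambda=1+\frac1{M-1}+\frac{\sigma}{M+\sigma}\le\frac52 . \tag{5}
$$

The loss arises because a rollout appears in its own denominator. However large $X_i$ is, its weight cannot exceed one, so rare high rewards are undervalued.

The extremal problem has one prompt and two responses. A *safe* response always earns $r_0$. A *risky* response earns $1$ with probability $p^\star$ and $0$ otherwise, where

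$$
r_0=\tau\log\frac{2c}{c+1},\qquad p^\star=\frac{2M+c-1}{2M(c+1)}. \tag{6}
$$

The safe response is stable, yet the risky response is better by exactly $\Gamma_{M,\tau}$. If the success probability is slightly below $p^\star$, training converges to the safe response from every mixed initial policy. Appendix A proves these statements.

In reward units the gap is $\tau\Gamma_{M,\tau}$. At the settings $(\tau,M)=(0.3,16)$, $(0.3,8)$ and $(0.1,8)$ used in [1], it equals $0.10$, $0.18$ and $0.65$. At fixed $M$ it tends to the whole reward range as $\tau\downarrow0$.

The example uses three reward levels, the same number at which [1] loses the objective. With rewards restricted to $\{0,1\}$, the gap at fixed $\tau$ is only $O(M^{-2})$ (Appendix B).

### 3.3 Consequences for training

Inequality (3) does not require convergence. For a softmax policy over responses shared by all prompts, the expected natural-gradient flow satisfies $\frac{d}{dt}\mathrm{KL}(\pi'\|\pi_t)=-\mathrm{Adv}_{\pi_t}(\pi')$. Integrating gives, for every comparator $\pi'$,

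$$
\frac1T\int_0^T\big[J(\pi')-J(\pi_t)\big]\,dt\ \le\ \Gamma_{M,\tau}+\frac{\lambda\,\mathrm{KL}(\pi'\|\pi_0)}{T}. \tag{7}
$$

The bound also covers a convex penalty $\beta\Omega$, such as sequence-level KL to a reference policy. On a convex class, a stationary point of the penalized update satisfies $\mathrm{Adv}_\pi(\pi')\le\beta(\Omega(\pi')-\Omega(\pi))$. It is therefore within $\Gamma_{M,\tau}$ of the maximum of $J-\lambda\beta\Omega$.

## 4 What Other Advantage Rules Can Achieve

### 4.1 The best possible group size

Fix $\varepsilon>0$. Let $u_-<1<u_+$ be the two solutions of $u-1-\log u=\varepsilon$, and set

$$
h=\frac{u_+}{u_-},\qquad L(t)=\log\frac{\sqrt t+1}{\sqrt t-1}\quad(t>1).
$$

The ideal expected advantage is $X/Z_P$, up to a constant. From the other $M-1$ rollouts one can estimate without bias any polynomial $g(Z_P)$ of degree less than $M$, and use it in place of $1/Z_P$. The resulting rule has gap at most $\varepsilon$ provided

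$$
u_-\le z\,g(z)\le u_+ \tag{8}
$$

on $[1,c]$. Conversely, *every* rule with gap at most $\varepsilon$ yields a polynomial of degree less than $M$ satisfying (8) on the smaller interval $[u_+,cu_-]$. So the design problem for all bounded rewards reduces to approximation in one variable.

**Optimal-group theorem.** *Suppose $h<c$. The least group size $M^\star$ at which some rule has gap at most $\varepsilon$ satisfies*

$$
\frac{L(h)}{L(c/h)}\ \le\ M^\star\ \le\ \Big\lceil\frac{L(h)}{L(c)}\Big\rceil . \tag{9}
$$

*In particular, for fixed $\tau$ and $\varepsilon\downarrow0$,*

$$
M^\star=\frac{\log(2/\varepsilon)}{2\log\coth(1/4\tau)}+O(1).
$$

At low temperature the leading term is about $\frac14e^{1/(2\tau)}\log(2/\varepsilon)$. Relative to the softmax, the exponent in $1/\tau$ is halved and $1/\varepsilon$ becomes a logarithm.

### 4.2 Rejection-sampling weights

The second improvement is available from a simple rule. Visit the rollouts in random order, accept rollout $i$ with probability $q_i=e^{(R_i-1)/\tau}$, and stop at the first acceptance. Let $w_i$ be the probability that rollout $i$ is selected, and center the weights:

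$$
w_i=q_i\int_0^1\prod_{j\ne i}(1-tq_j)\,dt,\qquad A_i=Mw_i-\sum_jw_j . \tag{10}
$$

This rule is monotone, and its advantages sum to zero and lie in $[-1,c]$. For every reward law on $[0,1]$ it has the exact finite-group objective $-\sum_{k=1}^{M-1}(1-Z_P/c)^k/k$. Its gap is at most $\varepsilon$ whenever

$$
(1-1/c)^{M-1}\le1-1/h . \tag{11}
$$

### 4.3 Group size against advantage size

The rule behind (9) is built from a Chebyshev polynomial, and its advantages can be very large. To quantify this, say that a rule *achieves gap $\varepsilon$ with size $B$* if (3) holds for some $\lambda$ with $\lambda\sup|\mathsf A|\le Bc$. This notion is invariant to rescaling the rule. The ideal advantage $X/Z_P-1$ is bounded by $c$, and SoftmaxGRPO achieves its gap with size $5/2$.

**Trade-off theorem.** *Let $\tau\le1/3$, $\varepsilon\le0.1$ and $\ell=\log(1/\varepsilon)$. For every $B\ge2$, the least group size that achieves gap $\varepsilon$ with size $B$ is*

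$$
\Theta\Big(\sqrt c\,\ell+\frac{c\,\ell^2}{\ell+\log B}\Big). \tag{12}
$$

*Among monotone rules of any size, the least group size is $\Theta(c\,\ell)$, and rule (10) attains it. All implied constants are absolute.*

Thus, for large $k$, using $k$ times fewer rollouts than rule (10) forces advantages of size $e^{\Omega(k\ell)}$. It also forces some rollouts to receive a lower advantage when their own reward rises.

**Scope of claims.** The results are worst-case statements about the expected, unclipped, on-policy update. They differ in what they cover.

- **Exact gap.** Eq. (4) assumes $M\ge3$. A loss requires random rewards or a restricted policy class, since otherwise every stable policy picks a best response. For a neural policy, (3) still holds, but a zero gradient need not imply stability.
- **Lower bounds for general rules.** These concern the worst stable policy when several prompts share a policy. On a single prompt, $A_i=X_i-\frac1M\sum_jX_j$ has no gap. A rule sees only the current group's rewards, so learned critics are not covered.
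- **Constants and experiments.** The constants in (12) are not optimized, and we report no experiments.

## 5 Discussion and Conclusion

Although finite-group SoftmaxGRPO has no objective, its stable policies satisfy an exact guarantee. The guarantee is small only when $M\gg\sinh^2(1/2\tau)$. Eight or sixteen rollouts give a useful bound at $\tau=0.3$. At $\tau=0.1$, the large-group objective can be a poor description of what training selects.

The cost has two sources. The factor $1/\varepsilon$ comes from the softmax, and rejection-sampling weights replace it by a logarithm. The factor $e^{1/\tau}$ applies to every monotone rule, and no rule reduces it below $e^{1/(2\tau)}$. It remains to find the sharp constant for monotone rules and to test rule (10) under PPO clipping.

## Appendix A. Derivation of the Exact Gap

Throughout both appendices, $n=M-1$.

**Proof of the upper bound in Eq. (4).** Fix $P$ and $Q$, and put $z=Z_P$ and $y=Z_Q/z$. Let $S$ be the sum of $n$ independent copies of $X$ under $P$, and let

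$$
m(t)=\mathbb E\frac{Mt}{t+S}.
$$

Then $\bar A_P(r)=m(e^{r/\tau})-1$, and $\mathbb E_Pm(X)=1$ by exchangeability. Hence

$$
\gamma:=\mathbb E_Qm(X)=1+\langle Q-P,\bar A_P\rangle\in(0,M).
$$

The function $t/(t+S)$ is convex in $S$ and concave in $t$. Applying Jensen's inequality in $S$ and then the chord bound in $t\in[1,c]$ gives

$$
m(t)\ \ge\ \frac{Mt}{t+nz}\ \ge\ \frac{M(c+nzt)}{(1+nz)(c+nz)} . \tag{13}
$$

Take the expectation under $Q$ and substitute $v=1/z\le1$:

$$
y\le f_\gamma(v):=\frac1n\Big[\frac\gamma M(v+n)(cv+n)-cv^2\Big].
$$

Since $\gamma<M$, this is a concave quadratic in $v$. Its maximizer is $v^\star=\frac{\gamma n(c+1)}{2c(M-\gamma)}$, and $v^\star\le1$ exactly when

$$
\gamma\le\gamma_0:=\frac{2cM}{n(c+1)+2c}.
$$

Using $(c+1)^2/(4c)=1+\sigma$, we obtain

$$
y\le Y(\gamma):=\max_{v\le1}f_\gamma(v)=
\begin{cases}
\dfrac{n\gamma\,(M+\sigma\gamma)}{M(M-\gamma)}, & \gamma\le\gamma_0,\\[8pt]
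\dfrac{\gamma(c+n)-c}{n}, & \gamma\ge\gamma_0 .
\end{cases}
$$

For $M\ge3$ we have $1<\gamma_0<2M/(M+1)\le M/2$. On the first branch,

$$
(\log Y)''=-\frac1{\gamma^2}+\frac1{(M-\gamma)^2}-\frac{\sigma^2}{(M+\sigma\gamma)^2}\le0 .
$$

On the second branch, $Y$ is positive and affine. Both one-sided derivatives at $\gamma_0$ equal $\partial_\gamma f_\gamma(1)$, because $v^\star=1$ there. So $\log Y$ is concave on $(0,M)$ and lies below its tangent at $\gamma=1$.

Finally, $Y(1)=1+\sigma/M$, and $(\log Y)'(1)$ is the constant $\lambda$ of Eq. (5). Therefore $\log y\le\Gamma_{M,\tau}+\lambda(\gamma-1)$, which is (3).

**The matching problem.** Let $P$ and $Q$ be the safe and risky laws of Eq. (6), and let $\Pi$ consist of their mixtures. Then $z=2c/(c+1)$ and

$$
Z_Q=1+p^\star(c-1)=z\,(1+\sigma/M).
$$

The first inequality in (13) is an equality because $P$ is a point mass. The second is an equality $Q$-almost surely because $X\in\{1,c\}$ under $Q$. Thus $y=f_\gamma(1/z)$.

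Also $1/z$ is the maximizer $v^\star$ for $\gamma=1$, so $f_1(1/z)=1+\sigma/M=y$. Since $f_\gamma(1/z)$ is strictly increasing in $\gamma$, we conclude that $\gamma=1$. The safe response is therefore stable and loses exactly $\Gamma_{M,\tau}$. ∎

**Convergence to the safe response.** Now lower the success probability below $p^\star$. Put $P_t=(1-t)P+tQ$ and $F(t)=\langle Q-P,\bar A_{P_t}\rangle$. Since $m$ is strictly increasing, $F(0)<0$.

Let $\phi_t(s)=\mathbb E_{P_t}e^{-sX}$ and $d=\phi_1-\phi_0$. The identity $1/a=\int_0^\infty e^{-sa}ds$ gives $F(t)=-M\int_0^\infty d'\,\phi_t^{\,n}\,ds$. We integrate by parts, as in the stability analysis of the war of attrition [16]. Since $d(0)=d(\infty)=0$,

$$
F'(t)=-Mn\int_0^\infty d\,d'\,\phi_t^{\,n-1}\,ds=\frac{Mn}2\int_0^\infty d^2\,\partial_s\big(\phi_t^{\,n-1}\big)\,ds\le0 .
$$

Hence $F<0$ on $[0,1]$. The probability $t$ of the risky response evolves as $\dot t=2t^2(1-t)^2F(t)$ under the logit gradient, and as $\dot t=t(1-t)F(t)$ under the natural gradient. In both cases $t\to0$ from every initial value in $(0,1)$.

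## Appendix B. General Advantage Rules

Set $\bar u=(u_++u_-)/2$ and $\delta=(h-1)/(h+1)$. The defining equation gives $u_+-u_-=\log h$, so the logarithmic mean of $u_\pm$ is $1$ and $\bar u\ge1$. Condition (8) is equivalent to

$$
|\rho(z)|\le\delta,\qquad\text{where }\ \rho(z)=1-z\,g(z)/\bar u\ \text{ satisfies }\ \rho(0)=1 .
$$

We will use $\cosh L(t)=(t+1)/(t-1)$, which gives $\cosh L(h)=1/\delta$. We will also use $L(t)\ge2/\sqrt t$, and $L(t)\le3/\sqrt t$ for $t\ge3$.

For Bernoulli laws $P$ and $Q$ with parameters $p$ and $p'$, every rule satisfies, as in [2],

$$
\langle Q-P,\bar A_P\rangle=(p'-p)\,\omega(p),\qquad
\omega(p)=\sum_{s=0}^n\Delta_s\binom nsp^s(1-p)^{n-s}. \tag{14}
$$

Here $\Delta_s$ is the average of $\mathsf A(1;r)-\mathsf A(0;r)$ over $r\in\{0,1\}^n$ with $s$ ones.

### B.1 Reduction to one variable

**Necessity of Eq. (3).** Suppose the gap is at most $\varepsilon$. Let $\mathcal C\subset\mathbb R^2$ be the convex hull of the points

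$$
(a,b)=\big(\langle Q-P,\bar A_P\rangle,\ \log(Z_Q/Z_P)\big).
$$

Each point of $\mathcal C$ comes from a problem with two responses, having laws $P_x$ and $Q_x$ on prompt $x$, in which $\Pi$ consists of the prompt-independent mixtures. The first response is stable when $a\le0$, and it loses $b$ against the second. So $\mathcal C$ misses the open quadrant $\{a<0,\ b>\varepsilon\}$.

Separation gives $\lambda,\mu\ge0$, not both zero, with $\mu(b-\varepsilon)\le\lambda a$ on $\mathcal C$. If $\mu>0$, this is (3). If $\mu=0$, then $a\ge0$ on $\mathcal C$, and (14) forces $\omega\equiv0$. A response with constant reward $0$ is then stable against one with constant reward $1$. Hence $\varepsilon\ge\log c$, and (3) holds with $\lambda=0$.

**From polynomials to rules.** Suppose $\bar A_P(r)=e^{r/\tau}g(Z_P)$ up to a term independent of $r$, and that $g$ satisfies (8) on $[1,c]$. With $u=Z_Pg(Z_P)$ and $y=Z_Q/Z_P$,

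$$
\log y-\langle Q-P,\bar A_P\rangle=\log y-u(y-1)\le u-1-\log u\le\varepsilon . \tag{15}
$$

So (3) holds with $\lambda=1$. Every polynomial $g(z)=\sum_{k\le n}g_kz^k$ is realized in this way by the rule $\mathsf A=X_1\sum_kg_k\,X_2\cdots X_{k+1}$.

**From rules to polynomials.** Suppose (3) holds. Write $z=1+(c-1)p$ and $g(z)=\lambda\,\omega(p)/(c-1)$, which has degree at most $n$. By (14),

$$
\log(z'/z)\le\varepsilon+g(z)(z'-z)\qquad\text{for all }z,z'\in[1,c].
$$

For $z\in[u_+,cu_-]$, both choices $z'=z/u_\pm$ are allowed. Substituting them and using $\varepsilon=u_\pm-1-\log u_\pm$ gives

$$
(u_\pm-1)\,\big(u_\pm-z\,g(z)\big)\ge0 .
$$

These two inequalities are (8) on $[u_+,cu_-]$.

**SoftmaxGRPO with binary rewards.** For rule (1),

$$
\Delta_s=\frac{Mc}{M+(s+1)(c-1)}-\frac{M}{M+s(c-1)}=\frac{c-1}{1+(c-1)s/n}+O(1/M),
$$

uniformly in $s$ at fixed $c$. Bernstein polynomials approximate a smooth function to within $O(1/n)$, so $z\,\omega(p)/(c-1)=1+O(1/M)$. The computation in (15), restricted to Bernoulli laws, then gives a gap of $O(M^{-2})$.

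### B.2 The optimal group size

**Proof of Eq. (9).** Let $T_M$ be the Chebyshev polynomial of degree $M$, and take

$$
\rho(z)=T_M\Big(\frac{c+1-2z}{c-1}\Big)\Big/\,T_M\Big(\frac{c+1}{c-1}\Big).
$$

Then $\rho(0)=1$ and $|\rho|\le1/\cosh(ML(c))$ on $[1,c]$. This is at most $\delta$ once $ML(c)\ge L(h)$. The polynomial $g=\bar u(1-\rho)/z$ has degree $n$, so (15) gives the upper bound.

For the lower bound we use Chebyshev's extremal inequality [17]. If a polynomial of degree at most $M$ is bounded by $\delta$ on $[a,b]$, where $0<a<b$, then its absolute value at $0$ is at most $\delta\,T_M\big(\frac{b+a}{b-a}\big)$. Applied to $\rho$ on $[u_+,cu_-]$, this gives $1\le\delta\cosh(ML(c/h))$, that is, $ML(c/h)\ge L(h)$.

As $\varepsilon\downarrow0$ we have $\log h\sim\sqrt{8\varepsilon}$. Hence $L(h)=\frac12\log(2/\varepsilon)+o(1)$ and $L(c/h)=L(c)+O(\sqrt\varepsilon)$. Since $L(c)=\log\coth(1/4\tau)$, the asymptotic formula follows. ∎

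### B.3 The rejection rule

Summing (10) gives the integral of a derivative, so $\sum_jw_j=1-\prod_j(1-q_j)$. Thus $A_i$ is affine in $q_i$, with slope

$$
M\int_0^1\prod_{j\ne i}(1-tq_j)\,dt-\prod_{j\ne i}(1-q_j)\ \ge\ 0 .
$$

This proves monotonicity. Since $q_j\ge1/c$, we have $Mw_i\le M\int_0^1(1-t/c)^n\,dt\le c$, and so $A_i\in[-1,c]$.

With $\bar q=Z_P/c$, the expected slope is

$$
\frac{1-(1-\bar q)^M}{\bar q}-(1-\bar q)^n=\frac{1-(1-\bar q)^n}{\bar q}.
$$

Hence $\bar A_P(r)=e^{r/\tau}g(Z_P)$ up to a term independent of $r$, where $z\,g(z)=1-(1-z/c)^n$. Integrating $g$ gives the objective stated in Section 4.2.

Under (11), $z\,g(z)\in[1/h,1]$ on $[1,c]$, so $u_+g$ satisfies (8). The rule therefore achieves gap $\varepsilon$ with size $u_+$.

### B.4 The trade-off

The hypotheses give $c\ge20$, $u_+\le1.52$, $\bar u\le1.07$, $h\le2.46$ and

$$
\ell_1:=\log(1/\delta)\ge0.86 .
$$

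Since $\delta\sim\sqrt{2\varepsilon}$, both $\ell_1$ and $\ell_2:=\log(2/\delta)$ are $\Theta(\ell)$.

**Upper bound in Eq. (12).** By (11), the rejection rule achieves gap $\varepsilon$ with size $2$ using $O(c\ell)$ rollouts. This settles the monotone upper bound, and also the case $\log B=O(\ell)$.

For larger $B$, we apply Chebyshev approximation to blocks of rollouts. Fix an integer $k\ge2\ell_2$, and let $m=\lceil c\ell_2^2/k^2\rceil$, so that $m\le c/2$. Put

$$
s(z)=(1-z/c)^m,\qquad s_1=s(1),\qquad
\Psi(s)=\frac{T_k(2s/s_1-1)}{T_k(2/s_1-1)},\qquad \rho(z)=\Psi(s(z)).
$$

Then $\rho(0)=1$, $s_1\ge1/2$ and $1-s_1\ge m/(2c)$. For $z\in[1,c]$ we have $s(z)\in[0,s_1]$, and therefore

$$
|\rho(z)|\le2e^{-kL(1/(1-s_1))}\le2e^{-k\sqrt{m/c}}\le\delta .
$$

The corresponding polynomial $g$ factors as

$$
g(z)=\bar u\cdot\frac{1-s(z)}{z}\cdot\tilde\Psi(s(z)),\qquad \tilde\Psi(s)=\frac{1-\Psi(s)}{1-s}.
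$$

We estimate its two nonconstant factors from disjoint rollouts.

- The first equals $\frac1c\sum_{j<m}(1-z/c)^j$. Replacing each power by a product of terms $1-X_l/c$ gives an unbiased estimate in $[0,1/2]$ from $m-1$ rollouts.
- For the second, a block of $m$ rollouts gives an unbiased estimate of $s(Z_P)$ in $[0,1]$. Replacing each power $s^j$ by a product over $j$ blocks estimates $\tilde\Psi(s(Z_P))$ from $k-1$ blocks.

All roots of $\Psi$ are positive, so its coefficients alternate in sign. Their absolute sum is $|\Psi(-1)|\le T_k(5)\le10^k$. The absolute coefficient sum of $\tilde\Psi$ is then at most $k10^k$.

Multiplying the two estimates by $\bar uX_1$ gives a rule with $|\mathsf A|\le20^kc$. It satisfies (15) and uses $mk\le c\ell_2^2/k+k$ rollouts. Choose

$$
k=\min\big\{\lfloor\log B/\log20\rfloor,\ \lceil\sqrt c\,\ell_2\rceil\big\}.
$$

If $k\ge2\ell_2$, this gives the upper bound in (12). Otherwise $\log B=O(\ell)$, and the rejection rule gives it.

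**Lower bound in Eq. (12).** Since $L(h)\ge\ell_1$, Eq. (9) already gives

$$
M\ge\tfrac13\,\ell_1\sqrt{c/h}. \tag{16}
$$

For the remaining term, let $g$ be the polynomial obtained from the rule in Section B.1, and put $[z_0,z_1]=[u_+,cu_-]$. Its degree-$n$ Bernstein coefficients on $[1,c]$ are $\lambda\Delta_s/(c-1)$. These have absolute value at most $3B$ for a rule of size $B$, and they are nonnegative for a monotone rule. The coefficients on $[z_0,z_1]$ are convex combinations of them (de Casteljau subdivision), so they inherit either property.

For complex $z$, let $\kappa=(|z-z_0|+|z-z_1|)/(z_1-z_0)$. The triangle inequality gives

$$
|g(z)|\le3B\,\kappa^n . \tag{17}
$$

For a monotone rule it gives instead $|g(z)|\le\kappa^ng(\tilde z)$, where $\tilde z=z_0+|z-z_0|/\kappa\in[z_0,z_1]$. By (8), $g(\tilde z)\le1$. So (17) holds for every monotone rule with $B=1$, and we can treat both cases together.

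Define $D$ by $\sqrt D=200\,(1+\log B/\ell_1)$. We claim that

$$
M\ge\frac{c\,\ell_1}{160\sqrt D}. \tag{18}
$$

If $D>c/h$, this follows from (16). Otherwise consider the function $w\mapsto\rho(z(w))$, which is analytic for $w\ne0$, where

$$
z(w)=z_0\Big[\frac{D+1}2-\frac{D-1}4\big(w+w^{-1}\big)\Big].
$$

We examine it at three radii.

- On $|w|=1$, the point $z(w)$ lies in $[z_0,Dz_0]\subset[z_0,z_1]$, so $|\rho|\le\delta$.
- At $w=e^{L(D)}$ we have $z(w)=0$, so $\rho=1$.
- On $|w|=e^3$ we have $|z(w)|\le6Dz_0\le10D$ and $\kappa\le1+\frac{12D+2}{c/h-1}\le1+40D/c$. By (17), $|\rho|\le31DB\,e^{40MD/c}$.

Hadamard's three-circles theorem states that the logarithm of the maximum modulus on $|w|=r$ is convex in $\log r$. With $\theta=L(D)/3\le1/\sqrt D$, it gives

$$
0\le-(1-\theta)\,\ell_1+\theta\Big(\log(31DB)+\frac{40MD}{c}\Big).
$$

Since $(1-\theta)/\theta\ge\sqrt D/2$, we obtain

$$
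\tfrac12\sqrt D\,\ell_1\le\log(31DB)+\frac{40MD}{c}.
$$

By the choice of $D$, each of $\log B$ and $\log(31D)$ is at most $\frac18\sqrt D\,\ell_1$. This proves (18), which says that $M=\Omega\big(c\ell^2/(\ell+\log B)\big)$.

Together with (16), this is the lower bound in (12). Taking $B=1$ gives $M=\Omega(c\ell)$ for monotone rules. ∎
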